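# Adaptive Partitioning in Any Dimension: The Minimax $L_1$ Rate in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histograms on adaptive binary partitions of $[0,1)^p$ can converge at rates that hardly depend on $p$, but the standard search for the partition takes time exponential in the dimension or the depth. We give a randomized estimator that runs in time $(2p)^{O(\log n)}$ on $n$ observations. For every density and $I\le n$, its $L_1$ risk is at most a constant times the sum of $\sqrt{(I+\log n)\log(2p)/n}$ and the error of the best $I$-cell histogram of any depth. This is minimax optimal for $\max(32,\log n)\le I\le n/\log(2p)$. The output is a histogram on a binary partition and is positive on $O(n^\gamma I)$ cells, for any fixed $\gamma>0$. A second estimator gives the corresponding Hellinger bound up to a factor $n^\gamma$. Under the randomized exponential time hypothesis, a superpolylogarithmic excess of cells is unavoidable in quasi-polynomial time. In the statistical query model, the exponent $\log n$ is necessary, and the Hellinger bound requires $\exp(n^{\Omega(1)})$ queries if the cuts need not be at midpoints.

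## 1. Introduction

A binary partition of the unit cube is built by repeatedly halving a cell along one coordinate. Liu and Wong [17] considered square-integrable densities that $I$-cell histograms on such partitions approximate with Hellinger error $O(I^{-r})$. They proved that the sieve maximum likelihood estimator (MLE) converges at the rate $n^{-r/(2r+1)}$, up to logarithms, whatever the dimension. Their estimator maximizes over all partitions of size $I$, so the curse of dimensionality may return in the computation. This paper determines how far it can be avoided.

### 1.1. Computational challenges in multivariate density estimation

There are exponentially many partitions of size $I$. Dynamic programming [4, 10] works with their cells instead. With $k$ cuts allowed per coordinate, it visits up to $n(k+1)^p$ cells. With total depth at most $D$, it visits $(2p)^{O(D)}$ cells.

Restricting the depth to $O(\log n)$ therefore gives quasi-polynomial time. It also excludes the spatially concentrated densities that motivate adaptive partitioning. The uniform density on $[0,1/2)^p$ needs only $p+1$ cells. Yet when $p$ is much larger than $\log n$, it is almost singular to every histogram of logarithmic depth. The difficulty is to search among deep partitions when the true density is only approximately a histogram.

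### 1.2. Algorithms for adaptive partitioning

The theory of [17] was developed further in [18], and sequential importance sampling is used in practice [19]. Sha, Yu and Fong [21] recently proved rates for a greedy method. They assume that the density is bounded above and below, and that a single cut always captures a fixed share of the remaining signal.

Diakonikolas, Li and Schmidt [9] learn histograms on arbitrary rectangles in nearly linear time, with a sample size exponential in $p$. Compton and Li [7] give fast Hellinger estimators for univariate classes.

On the Boolean cube, Ehrenfeucht and Haussler [11] learn noiseless decision tree classifiers with quasi-polynomial time and sample size. Chen and Moitra [6] learn exact mixtures of $I$ subcubes in time $p^{O(\log I)}$ times a factor $I^{O(I^3)}$, at fixed accuracy. De, Diakonikolas and Servedio [8] learn uniform distributions on unions of subcubes in quasi-polynomial time. Neither of these two algorithms returns a tree histogram. Blanc, Lange, Malik and Tan [3] do return a tree. Their running time is exponential in the depth, and they need monotonicity or conditional samples.

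### 1.3. Contribution of the paper

The main idea is a rule for the search: *if some cut puts almost all the observations of a cell on one side, make that cut and consider no other.* Only balanced cuts then involve a choice, and a path contains $O(\log n)$ of them. A forced cut may be wrong, in the sense that it splits cells of the best partition. We prove that all such mistakes together break each cell into at most $O(n^\gamma)$ pieces that matter.

This leads to two estimators, both computable in time $(2p)^{O(\log n)}$ and both valid for every density. The first attains the rate of [17] up to a factor $n^\gamma$, without knowledge of $r$. If $\int f_0^2\le n$, it loses only logarithmic factors. The second attains the minimax $L_1$ rate $(\log(2p)/n)^{r/(2r+1)}$ up to a constant, whenever $\log(2p)\le\sqrt n$. We know of no earlier quasi-polynomial algorithm with such guarantees for partitions of unrestricted depth. The constants in the exponents are large, so these results concern complexity rather than practice.

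Several tools are borrowed. Forced cuts resemble the density-restoring partitions of [14]. The Hellinger estimator combines tests in the style of $\rho$-estimation [2] with linear programming for games in sequence form [16]. The $L_1$ estimator locates boxes from a few sample points, as in [8]. It combines them using ideas from specialist prediction [13] and defensive forecasting [23].

Section 2 states the two main theorems, and Sections 3 and 4 prove them. Section 5 derives convergence rates. Section 6 contains the computational lower bounds.

## 2. Estimators based on restricted partitioning

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with density $f_0$ on $\Omega=[0,1)^p$, and let $\mu$ be Lebesgue measure. For nonnegative integrable functions put $\rho(f,g)=\|\sqrt f-\sqrt g\|_2$. Then $\rho^2(f,g)\le\|f-g\|_1$, and for densities $\|f-g\|_1\le2\rho(f,g)$.

To *normalize* $f$ is to replace it by $f/\int f$, or by the uniform density if $f=0$. By the triangle inequality, this at most doubles its distance to any density, in either metric.

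The algorithms read finitely many binary digits of the data, compute with rational numbers, and may toss coins of rational bias. Running time counts bit operations.

### 2.1. Densities on binary partitions

A *box* is a product of half-open dyadic intervals. Its *depth* is $-\log_2$ of its volume. A *cut* in direction $j$ halves its $j$th side. A *binary partition* is the set of leaves of a finite tree of cuts rooted at $\Omega$. As in [17], $\Theta_I$ is the set of densities that are constant on the cells of a binary partition with $I$ cells. These cells have depth at most $I-1$.

A histogram is always taken together with its partition, and $J(f)$ is the number of cells on which it is positive. If these cells have depth at most $D$, merging the subtrees on which $f$ vanishes leaves at most $1+DJ(f)$ cells. For both of our estimators $D=O(n^3)$.

### 2.2. The restricted sieve

Fix an integer $b\ge2$ and points $Z_1,\dots,Z_N\in\Omega$, with $N\ge2$. Put $L=\lceil\log_2N\rceil$. Let $\#A$ be the number of these points in a box $A$, and call $A$ *empty* if $\#A=0$.

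A direction is *lopsided* for a nonempty box $A$ if one of its two halves contains at most $2^{-b}\#A$ points. That half is *light* and the other is *heavy*. Only the following cuts are *permitted*.

1. A box of depth less than $4L$ may be cut in any direction.
2. A nonempty box with depth in $[4L,4L+N)$ may be cut in its first lopsided direction. If it has none, it may be cut in any direction.

Let $\mathcal R$ be the set of boxes reachable from $\Omega$ by permitted cuts. The *restricted sieve* $\mathcal G$ consists of the histograms
$$f=\sum_{A\in\mathcal A}w_A\frac{\mathbf 1_A}{\mu(A)},\qquad w_A\in\{0,1/N,\dots,1\},$$
where $\mathcal A$ is a partition obtained by permitted cuts. They need not integrate to one.

### 2.3. Main results on risk and running time

Fix $\gamma\in(0,1)$. In both theorems, $C$ depends only on $\gamma$.

**Theorem 2.1.** *There is a randomized algorithm with running time $(2p)^{C\log n}$ whose output $\hat f$ is a histogram density on a binary partition and satisfies, for every density $f_0$,*
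$$\mathbb E\Big[\rho^2(\hat f,f_0)+\frac{J(\hat f)}n\Big]\le C\inf_{I\ge1}\Big\{\inf_{f\in\Theta_I}\rho^2(f,f_0)+\Lambda\frac{I\log(2p)}n\Big\}.\tag{2.1}$$
*Here $\Lambda=n^\gamma$. If $\int f_0^2\le n$, the same estimator satisfies (2.1) with $\Lambda=\log n$.*

**Theorem 2.2.** *There is a randomized algorithm with running time $(2p)^{C\log n}$ that takes the data and an integer $1\le I_0\le n$, and returns a histogram density $\hat f$ on a binary partition with $J(\hat f)\le Cn^\gamma I_0$. For every density $f_0$,*
$$\mathbb E\|\hat f-f_0\|_1\le C\min_{I\le I_0}\Big\{\inf_{f\in\Theta_I}\|f-f_0\|_1+\sqrt{\frac{(I+\log n)\log(2p)}n}\Big\}.\tag{2.2}$$

**Remark 2.1.** The factor $n^\gamma$ does not enter the risk bound (2.2), and the choice $I_0=n$ requires no knowledge of $f_0$. We do not know whether $n^\gamma$ can be removed from the Hellinger risk for all densities in quasi-polynomial time.

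## 3. Proof of Theorem 2.1

Section 3.1 shows that $\mathcal R$ is small. Section 3.2, the central step, shows that $\mathcal G$ nevertheless approximates almost as well as $\Theta_I$. Section 3.3 selects an element of $\mathcal G$, and Section 3.4 combines these results.

### 3.1. The number of reachable boxes

**Lemma 3.1.** *For an absolute constant $C_0$, the set $\mathcal R$ has at most $(2p)^{C_02^bL}$ elements and can be listed within this time.*

*Proof.* Consider a sequence of permitted cuts ending at a nonempty box. After the first $4L$ steps, a direction is chosen only when none is lopsided. Each half then has at most a fraction $1-2^{-b}$ of the points, so this happens at most $2^bL$ times.

The final box is determined by one point $Z_i$ in it, its depth, and the chosen directions. Hence $\mathcal R$ has at most $N(4L+N+1)p^{(4+2^b)L}$ nonempty boxes. Any other box in $\mathcal R$ has depth at most $4L$ or is a half of a nonempty one. A graph search from $\Omega$ lists them all. ∎

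### 3.2. Approximation by the restricted sieve

Define
$$K=\sum_{s\le1+L/b}\binom Ls\le b^{1+L/b}(1+1/b)^L\le b\,(2N)^{\log_2(eb)/b}.\tag{3.1}$$

**Lemma 3.2.** *Let $Z_1,\dots,Z_N$ be independent with density $f$, and fix $f^*\in\Theta_I$ with $I\le N$. Let $d$ denote either $\rho^2$ or the $L_1$ distance. With probability at least $1-1/N$, some $f'\in\mathcal G$ satisfies*
$$J(f')\le KI,\qquad d(f,f')\le6\,d(f,f^*)+C_0\frac{KIL\log(2p)}N,$$
*where $C_0$ is absolute. If $\int f^2\le3N$, then $K$ may be replaced by $1$.*

*Proof.* Let $\mathcal T$ be the tree of $f^*$. We denote its leaves by $Q$.

*Step 1: a permitted tree.* Grow a new tree from $\Omega$. Stop at a box $A$ if

- (i) $A$ is empty, or
- (ii) $A$ is contained in a leaf of $\mathcal T$, or
- (iii) $\mu(A\cap Q)\le2^{-L}\mu(Q)$ for every leaf $Q$.

Otherwise, if $A$ has a lopsided direction, cut in the first one, and call this cut *forced*. If it has none, let $v$ be the lowest node of $\mathcal T$ containing $A$. Since (ii) fails, $\mathcal T$ cuts $v$ in some direction $j$. Cut $A$ in direction $j$, and call this cut *copied*.

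A box that fails (iii) has depth less than $L+I-1$. Thus the construction terminates and uses only permitted cuts.

*Step 2: only forced cuts split a leaf.* Fix a leaf $Q$ and a node $A$ that meets it. Call the box $A\cap Q$ its *trace*. Suppose $A$ is cut in direction $j$. The $j$th sides $A_j$ and $Q_j$ are nested. If $Q_j\subsetneq A_j$, the trace passes whole to one child. Otherwise it is bisected.

At a copied cut, $A$ lies in neither child of $v$, so $A_j=v_j$. The leaf $Q$ meets $v$ and hence lies in one child of $v$. Therefore $Q_j\subsetneq A_j$, and the trace is not bisected.

*Step 3: counting the pieces.* Give each node meeting $Q$ a word in the letters "light" and "heavy". The word records the half taken at each earlier bisection of the trace. A word of length $k$ determines the trace, which has volume $2^{-k}\mu(Q)$.

Suppose a word has $s\ge1$ light letters. The box at which its last light step was taken is nonempty and has at most $2^{-b(s-1)}N$ points. Hence $s\le1+L/b$.

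If two distinct terminal nodes meet $Q$, neither word is a prefix of the other, since their last common ancestor bisects the trace. Padding with heavy letters therefore maps the terminal words of length less than $L$ injectively to words of length $L$ with at most $1+L/b$ light letters. So there are at most $K$ such terminal words. Call their traces *large*.

The remaining terminal words have at most $K$ different prefixes of length $L$. Their traces together occupy at most a fraction $K2^{-L}\le K/N$ of $Q$.

*Step 4: the error.* A terminal node with a large trace fails (iii), so it is empty or contained in $Q$. Let $U$ be the union, over all $Q$, of the terminal nodes contained in $Q$ whose traces are large. It consists of at most $KI$ cells, and $f^*$ is constant on each. Its complement consists of a set of $f^*$-mass at most $K/N$ and at most $KI$ empty large traces.

Every large trace belongs to the deterministic family of boxes obtained from a leaf by fewer than $L$ cuts. This family has at most $I(2p)^L$ members. A box of $f$-mass above $3L\log(2p)/N$ is empty with probability at most $(2p)^{-3L}$. Thus, with probability at least $1-1/N$,
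$$\int_{U^c}\min(f,f^*)\le\delta:=\frac KN+\frac{3KIL\log(2p)}N.$$
Since $f\le2(\sqrt f-\sqrt{f^*})^2+2\min(f,f^*)$, it follows that
$$d(f,f^*\mathbf 1_U)\le d(f,f^*)+\int_{U^c}f\le3\,d(f,f^*)+2\delta.$$
Round the cell masses of $f^*\mathbf 1_U$ down to multiples of $1/N$. The result $f'\in\mathcal G$ has $d(f^*\mathbf 1_U,f')\le KI/N$. As $d$ satisfies the triangle inequality up to a factor $2$, the first claim follows.

If $\int f^2\le3N$, truncate $\mathcal T$ at depth $4L$ instead, and let $U$ be the union of the leaves of $\mathcal T$ that remain. Then $\mu(U^c)\le N^{-3}$, so $\int_{U^c}f\le2/N$ by the Cauchy–Schwarz inequality. Round as before. ∎

### 3.3. Selection in Hellinger distance

In this subsection $\mathcal G$ is fixed. Put $M=N|\mathcal R|$ and $\kappa=32\lceil\log_2M\rceil/N$.

**Lemma 3.3.** *From $N$ independent observations with density $f_0$, one can draw $\check f\in\mathcal G$ in time polynomial in $M$ and $p$ so that, for every $g\in\mathcal G$,*
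$$\mathbb E\big[\rho^2(\check f,g)+4\kappa J(\check f)\big]\le48\rho^2(f_0,g)+8\kappa J(g)+128/N.$$

*Proof.* Let $P_N$ be the empirical measure. For $f,g\in\mathcal G$, with $0/0=0$, put
$$\psi=\frac{g-f}{g+f},\qquad T(f,g)=P_N\psi-\frac12\int(g-f),\qquad\Phi(f,g)=T(f,g)+\kappa J(f)-\kappa J(g).$$
The payoff $\Phi$ is antisymmetric. By the minimax theorem, some distribution $\pi$ on $\mathcal G$ satisfies
$$\mathbb E_{f\sim\pi}\Phi(f,g)\le0\quad\text{for all }g\in\mathcal G.\tag{3.2}$$
We draw $\check f$ from such a $\pi$.

*Computation.* Describe a random element of $\mathcal G$ by two sets of numbers. Let $x_{A,j}$ be the probability that $A$ occurs and is cut in the permitted direction $j$. Let $y_{A,w}$ be the probability that $A$ is a cell of mass $w$. They are nonnegative and satisfy
$$\sum_jx_{A,j}+\sum_wy_{A,w}=\mathbf 1\{A=\Omega\}+\sum_{(A',j)}x_{A',j}\qquad(A\in\mathcal R),$$
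where the last sum runs over the permitted cuts that produce $A$.

Conversely, every nonnegative solution can be realized. Grow a tree from $\Omega$, choosing the action at each box with probability proportional to its variable. A box occurs at most once in a tree, so induction on depth shows that the resulting probabilities are $x$ and $y$.

On the intersection of a cell of $f$ with a cell of $g$, the function $\psi$ is a constant determined by the two cells and their masses. Hence the expected payoff of two independent random histograms is a biaffine function of their vectors $y$ and $y'$, with explicit rational coefficients. Dualizing the maximization over $(x',y')$ turns the minimax problem into a linear program of size polynomial in $M$ and $p$.

*Risk.* Fix $g$, and put $\eta=\rho^2(f_0,g)$ and $V=\int\psi^2(f+g)$. Then $V\ge\rho^2(f,g)$. From
$$|f_0-g|\le(\sqrt{f_0}-\sqrt g)^2+2\sqrt g\,|\sqrt{f_0}-\sqrt g|$$
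and $|\psi|\le1$, we obtain
$$\mathbb ET(f,g)=\frac V2+\int\psi(f_0-g)\ge\frac V2-\eta-2\sqrt{V\eta}\ge\frac V4-5\eta.$$
Also $\int\psi^2f_0\le2V+2\eta$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives
$$\mathbb E\exp\{-NT(f,g)/16\}\le\exp\{N(6\eta-V/8)/16\}.$$
Define
$$\xi=\max_{f\in\mathcal G}\big\{\rho^2(f,g)/8-6\eta-T(f,g)-\kappa J(f)/2\big\}.$$
The expression in braces depends only on the set of pairs $(A,w_A)$ with $w_A>0$. There are $M$ possible pairs. Summing over their subsets gives $\mathbb Ee^{N\xi/16}\le(1+1/M)^M\le e$, so $\mathbb E\xi\le16/N$. By (3.2),
$$\mathbb E_{f\sim\pi}\big[\rho^2(f,g)/8+\kappa J(f)/2\big]\le6\eta+\xi+\kappa J(g).$$
Take expectations and multiply by $8$. ∎

### 3.4. The risk bound

From now on, fix $b$ with $3\log_2(eb)/b\le\gamma$.

*Proof of Theorem 2.1.* For $n<4$, return the uniform density. Otherwise put $N=\lfloor n/2\rfloor$ and build $\mathcal G$ from $N$ observations. Apply Lemma 3.3 to $N$ other observations and normalize its output. Lemma 3.1 gives the running time and the bound $\kappa\le C\log n\log(2p)/n$. Also $\kappa\ge1/n$.

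Fix $f^*\in\Theta_I$. If $I\le N$ and the event of Lemma 3.2 holds, use $g=f'$ in Lemma 3.3. Otherwise use $g=0$, for which the bound is a constant. The left side of (2.1) is therefore at most
$$C\big\{\rho^2(f^*,f_0)+KI\log n\log(2p)/n\big\}.$$
By (3.1), $K\log n\le Cn^\gamma$. If $\int f_0^2\le n$, then $\int f_0^2\le 3N$, and $K$ may be replaced by $1$. ∎

## 4. Proof of Theorem 2.2

Selecting directly from $\mathcal G$ charges the data for every piece of a split cell. To avoid this, Sections 4.1 and 4.2 estimate $f_0$ without requiring a small tree. Section 4.3 converts that estimate to a tree using simulated points, which cost time but no observations.

We may assume that $n\ge12$. Divide the data into three subsamples of size $m=\lfloor n/3\rfloor$, and put
$$\ell=\lceil\log_2n\rceil,\qquad t=2\lceil\log_2p\rceil+4.$$

### 4.1. A list of partial histograms

The *hull* of a set of points is the smallest box containing them. List the hulls of all $t$-subsets of the first subsample, keeping those of depth at most $n+\ell+2$.

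A *move* replaces a box by one of its halves, or by a box of which it is a half. At most $3p$ moves are available from any box. A *block* is a family of disjoint boxes lying on one walk of at most $3\ell+2$ moves from a listed hull.

To each block attach the function $\sum_A\hat w_A\mathbf 1_A/\mu(A)$, where the sum runs over its boxes and $\hat w_A$ is the frequency of $A$ in the second subsample. Together with the zero function, this gives a list $h_1,\dots,h_M$ with
$$M\le1+n^t(6p)^{3\ell+3}\le(2p)^{C\ell}.$$

**Lemma 4.1.** *Let $f^*\in\Theta_I$ with $I\le n$, and put $\eta=\|f^*-f_0\|_1$. There is a random subfamily of at most $4I/\ell+1$ listed functions, with disjoint supports, whose sum $h$ satisfies $\int h\le1$ and*
$$\mathbb E\|h-f_0\|_1\le4\eta+\sqrt{I/m}+CIt/n.$$

*Proof.* For each cell $Q$ of $f^*$, put $w_Q=\int_Qf_0$. Let $\bar f$ be the histogram with these masses. Averaging over cells is an $L_1$ contraction, so $\|\bar f-f_0\|_1\le2\eta$. Call $Q$ *found* if it contains a listed hull whose depth exceeds its own by at most $\ell+2$.

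First consider $t$ independent uniform points in $Q$. Let $D_j$ be the number of halvings from the $j$th side of $Q$ to that of their hull. The $D_j$ are independent, and $\mathbb P(D_j\ge k)=2^{-(t-1)k}$. Hence
$$\mathbb E\,2^{tD_j/2}\le\sum_{k\ge0}(2p)^{-k}\le1+1/p.$$
If the points instead have a density bounded by $2\cdot\mathbf 1_Q/\mu(Q)$, Markov's inequality gives
$$\mathbb P\Big(\sum_jD_j\ge\ell+2\Big)\le2^t\,e\,2^{-t(\ell+2)/2}\le3/n^2.\tag{4.1}$$

Call $Q$ *good* if $\int_Q\min(f_0,\bar f)\ge w_Q/2$. The other cells have total mass at most $2\int(\bar f-f_0)_+\le2\eta$.

For a good cell, mark each observation $y\in Q$ of the first subsample with probability $\min(1,\bar f(y)/f_0(y))$. Given which observations are marked, the marked points are independent and (4.1) applies to them. Their number is binomial with mean at least $mw_Q/2$. If $mw_Q\ge4t$, Chebyshev's inequality shows that fewer than $t$ are marked with probability at most $8/(mw_Q)$. For every good cell, therefore,
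$$w_Q\,\mathbb P(Q\text{ is not found})\le(4t+8)/m+3w_Q/n^2.$$
The expected total mass of the cells that are not found is thus at most $2\eta+CIt/n$.

A depth-first tour of the tree of $f^*$ makes $4(I-1)$ moves. Split it into at most $4I/\ell+1$ segments of at most $\ell$ moves, and assign each cell to one segment that visits it.

If one cell of a segment is found, all the cells assigned to that segment form a block. Indeed, walk from the hull to the found cell, then back to the start of the segment, and then to its end. Let $h$ be the sum of the functions attached to these blocks. Then $\int h\le1$ and
$$\|h-\bar f\|_1\le\sum_Q|\hat w_Q-w_Q|+\sum_{Q\text{ not found}}w_Q.$$
The first sum has expectation at most $\sum_Q\sqrt{w_Q/m}\le\sqrt{I/m}$. ∎

### 4.2. Combining the partial histograms

Searching for the subfamily in Lemma 4.1 would take too long. The next lemma competes with it without finding it. Regard the list as fixed, and put $G=1+\sum_ih_i$ and $\Gamma=\int G\le M+1$.

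**Lemma 4.2.** *From the third subsample one can construct a function $0\le\bar g\le G$ with the following property. If $h$ is a sum of $k$ listed functions with disjoint supports and $\int h\le1$, then*
$$\mathbb E\min\{1,\|\bar g-f_0\|_1\}\le4\|h-f_0\|_1+C\sqrt{(k+1)\log(Mm)/m}.$$
*Constructing $\bar g$, and evaluating it at a point, take time polynomial in $M$, $n$ and $p$.*

*Proof. Construction.* Keep a weight $W_{i,\lambda}$, initially $1$, for each $0\le i\le M$ and each $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2m\rceil}\}$. Let $S$ be the number of weights. Put $\alpha=1/(1+\Gamma)$ and run $\tau=\lceil m/(4\alpha)\rceil$ rounds.

In each round, set $V_i=\sum_\lambda\lambda W_{i,\lambda}$ and define
$$g(y)=\min\Big\{z\ge0:\sum_{i\ge1}V_i\mathbf 1\{h_i(y)>z\}\le V_0\Big\}.$$
Then $g\le G$. Put $u_0=-1$, and for $i\ge1$ put
$$u_i(y)=\mathbf 1\{h_i(y)>g(y)\}+\theta(y)\,\mathbf 1\{h_i(y)=g(y)>0\}.$$
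Here $\theta(y)$ is the largest multiple of $1/\tau$ in $[0,1]$ for which $\sum_{i\ge0}V_iu_i(y)\le0$. The value $0$ always qualifies. Where $g>0$, the value $1$ does not, by the minimality of $g$. Consequently
$$\sum_{i\ge0}V_iu_i\le0\ \text{ everywhere},\qquad\sum_{i\ge0}V_iu_i\ge-\frac1\tau\sum_{i\ge0}V_i\ \text{ on }\{g>0\}.\tag{4.2}$$

Update the weights as follows.

- With probability $\alpha$, take a new observation $Y$ and multiply every $W_{i,\lambda}$ by $1+\lambda u_i(Y)$.
- Otherwise, draw $Z$ from $G/\Gamma$. With probability $g(Z)/G(Z)$, multiply every $W_{i,\lambda}$ by $1-\lambda u_i(Z)$.

Let $\bar g$ be the average of the $\tau$ functions $g$. It is evaluated from the stored weights, which have $O(\tau\log\tau)$ bits each.

If the observations run out, return $\bar g=0$. Since $\alpha\tau\le m/2$, this has probability at most $2/m$ by Chebyshev's inequality. We may therefore analyze the procedure with an unlimited supply of observations.

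*Analysis.* By (4.2), each round multiplies the total weight by at most $1+1/\tau$. Every weight is thus at most $3S$. Given the past, the expected increment of $\log W_{i,\lambda}$ is
$$\alpha\int f_0\log(1+\lambda u_i)+\alpha\int g\log(1-\lambda u_i).$$
Let $\bar{\mathbb E}$ denote expectation combined with averaging over the rounds, and put $\varepsilon=4\log(3S)/m$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\bar{\mathbb E}\int u_i(f_0-g)\le\lambda\,\bar{\mathbb E}\int u_i^2(f_0+g)+\varepsilon/\lambda.\tag{4.3}$$
For $i=0$, rearranging gives
$$\mathbb E\int\bar g-1\le4\lambda+2\varepsilon/\lambda.$$

Now let $u$ be the sum of the $u_i$ over the $k$ functions that make up $h$. Each $u_i$ vanishes where $h_i$ does, so these $u_i$ have disjoint supports. It follows that $0\le u\le1$, $ug\le h$ and $u(h-g)=(h-g)_+$. Summing (4.3) and using convexity,
$$\mathbb E\int(h-\bar g)_+\le\|h-f_0\|_1+2\lambda+k\varepsilon/\lambda.$$
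Finally, $\|\bar g-f_0\|_1=2\int(f_0-\bar g)_++\int\bar g-1$, so
$$\mathbb E\|\bar g-f_0\|_1\le4\|h-f_0\|_1+8\lambda+2(k+1)\varepsilon/\lambda.$$
If $(k+1)\varepsilon\le1/4$, choose $\lambda$ within a factor $2$ of $\sqrt{(k+1)\varepsilon}$. Otherwise the claim is trivial. ∎

### 4.3. Conversion to a binary partition

*Proof of Theorem 2.2.* Construct $\bar g$ as above and proceed in three steps.

1. Draw $N=n^3$ points from $\tilde g=\bar g/\int\bar g$ by rejection sampling from $G/\Gamma$. If $\lceil2\Gamma n^4\rceil$ trials do not suffice, return the uniform density. Otherwise build $\mathcal G$ from these points. By (3.1), $K\le2bn^\gamma$.

2. For $f\in\mathcal G$ we have $\|\bar g-f\|_1=\int\bar g+\sum_Ac(A,w_A)$, where
$$c(A,w)=w-2\,\mathbb E\min\{\mu(A)\bar g(U_A),w\}$$
and $U_A$ is uniform on $A$. Note that $c(A,0)=0$. Estimate all the other costs by simulation. By Hoeffding's inequality, a number of draws polynomial in $n$ and $|\mathcal R|$ gives simultaneous accuracy $1/(nKI_0)$ with probability at least $1-1/n$.

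3. Find $\check f\in\mathcal G$ minimizing the estimated cost subject to $J(\check f)\le KI_0$. This is a dynamic program whose states are a box in $\mathcal R$ and a budget of positive cells. Normalize $\check f$ to obtain $\hat f$.

The bound on $J(\hat f)$ holds by construction, and Lemma 3.1 gives the running time.

Fix $I\le I_0$ and $f^*\in\Theta_I$, and put
$$\eta=\|f^*-f_0\|_1,\qquad\sigma^2=(I+\log n)\log(2p)/n,\qquad\Delta=\|\bar g-f_0\|_1.$$
We may assume $\sigma\le1$. Since $(4I/\ell+2)\log(Mm)\le Cn\sigma^2$, Lemmas 4.1 and 4.2 give
$$\mathbb E\min(1,\Delta)\le C(\eta+\sigma).\tag{4.4}$$

Condition on $\bar g$ and suppose that $\Delta\le1/2$. Each rejection trial succeeds with probability at least $1/(2\Gamma)$, so step 1 fails with probability at most $1/n$, by Markov's inequality. Moreover, $\|\tilde g-\bar g\|_1\le\Delta$ and $\|\tilde g-f^*\|_1\le2\Delta+\eta$.

Apply Lemma 3.2 to $\tilde g$ and $f^*$. With probability at least $1-3/n$, steps 1 and 2 succeed and the lemma supplies a histogram $f'$ that is feasible in step 3. On this event,
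$$\|\check f-f_0\|_1\le\Delta+\|\bar g-f'\|_1+2/n\le2\Delta+6(2\Delta+\eta)+C\sigma^2.$$
Normalization at most doubles this error, and the loss never exceeds $2$. Together with (4.4), this proves (2.2). ∎

**Remark 4.1.** For large $n$, take $b=\lceil\log_2\log_2n\rceil$ in this proof. The running time becomes $(2p)^{O(\log^2n)}$, and (2.2) holds with an absolute constant. By (3.1),
$$J(\hat f)\le I_0\,n^{O(\log\log\log n/\log\log n)}.$$

## 5. Application to approximation classes

For $r>0$, let $\mathcal F_r$ be the set of densities whose Hellinger distance from $\Theta_I$ is at most $I^{-r}$ for every $I$. This is the class of [17] with constant $1$ and without square integrability.

**Theorem 5.1.** *(a) If $\max(32,\log n)\le I\le n/\log(2p)$, the minimax $L_1$ risk over $\Theta_I$ has order $\sqrt{I\log(2p)/n}$.*

*(b) If $\log(2p)\le\sqrt n$, the minimax $L_1$ risk over $\mathcal F_r$ has order $(\log(2p)/n)^{r/(2r+1)}$.*

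*The estimator of Theorem 2.2 with $I_0=n$ attains both rates. For $f_0\in\mathcal F_r$, the estimator of Theorem 2.1 satisfies*
$$\mathbb E\rho(\hat f,f_0)\le C(\Lambda\log(2p)/n)^{r/(2r+1)}.$$
*All constants depend only on $r$ and $\gamma$.*

*Proof.* The upper bound in (a) is (2.2), and is trivial if $I>n$. For (b), take $I\le n$ of order $(n/\log(2p))^{1/(2r+1)}$, which is at least a constant times $\log n$. For the Hellinger bound, balance the two terms in (2.1).

The lower bounds follow from a standard testing argument. Let $k\ge16$ be a power of $2$, and cut $\Omega$ into $k$ equal slabs along the first coordinate. In each slab choose one of its $2p$ halves. Put density $1+\epsilon$ on that half and $1-\epsilon$ on the rest, where $0<\epsilon\le1$. These densities lie in $\Theta_{2k}$, and in $\mathcal F_r$ if $\epsilon\le(2k)^{-r}$.

A Hamming ball of radius $k/8$ contains at most $(2p)^{3k/4}$ of the $(2p)^k$ choices. Hence at least $(2p)^{k/4}$ of the densities are pairwise $\epsilon/8$ apart in $L_1$. Each has Kullback–Leibler divergence at most $\epsilon^2$ from the uniform density. If $n\epsilon^2\le k\log(2p)/16$, Fano's inequality gives risk at least $\epsilon/32$.

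For (a), take $I/4<k\le I/2$. For (b), take $k$ of order $(n/\log(2p))^{1/(2r+1)}$. In each case use the largest allowed $\epsilon$. ∎

**Example 5.1 (Local variable selection).** Consider an unknown binary partition with $k$ cells, of any depth. Suppose that on each cell of positive mass the conditional density, rescaled to $\Omega$, depends on $s$ coordinates, which may vary between cells. Suppose also that its square root is $\beta$-Hölder with a fixed constant, where $\beta\le1$.

Halving each relevant side $j$ times gives Hellinger error $O(2^{-j\beta})$ with $k2^{js}$ cells. For fixed $s$ and $\beta$, Theorem 2.2 therefore gives $L_1$ risk
$$O\Big((k\log(2p)/n)^{\beta/(2\beta+s)}+\sqrt{\log n\log(2p)/n}\Big).$$

## 6. Computational lower bounds

### 6.1. The number of cells

The randomized exponential time hypothesis states that 3-SAT on $v$ variables has no randomized algorithm with running time $2^{cv}$, for some $c>0$. Under this hypothesis, the exponent in Remark 4.1 is optimal up to the factor $\log\log\log n$.

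**Theorem 6.1.** *Assume the randomized exponential time hypothesis. No algorithm with running time $\exp((\log np)^{O(1)})$ can return, for all $p$, $f_0$ and $I_0\le n$, a histogram on a binary partition that satisfies (2.2) with a fixed constant and has*
$$J(\hat f)\le I_0\,n^{o(1/\log\log n)}.$$

The proof amplifies a constant gap by taking products, as in hardness results for decision tree minimization [22]. It starts from the following fact. For some $\epsilon>0$, given a number $\phi\in[0,1]$ and a directed graph with $m$ arcs and no loops, 2-cycles or isolated vertices, it is NP-hard to distinguish two cases.

- **Yes:** some ordering of the vertices has at most $\phi m$ backward arcs.
- **No:** every acyclic set of arcs omits at least $(\phi+4\epsilon)m$ arcs.

This follows from the gap hardness of vertex cover in graphs of bounded degree [1, 20] and Karp's reduction to feedback arc set [15].

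*Proof.* Use one coordinate for each vertex, and put $s=\lceil\log_2(4m)\rceil$. Choose $m$ distinct dyadic intervals of length $2^{-s}$ in $[1/2,1)$, one for each arc $a$. Inside each choose a dyadic interval $T_a$ of length $2^{-2s}$.

For $a=(u,v)$, let $B_a$ have side $T_a$ in coordinate $u$, side $[0,1)$ in coordinate $v$, and side $[0,1/2)$ elsewhere. These boxes are disjoint and have equal volumes. Let $W$ be their union. We need three properties.

*(P1) A box $A$ contained in no $B_a$ has at most $3/4$ of its volume in $W$.*

Each $B_a$ occupies at most half of $A$. Suppose $A$ meets $B_a$ and $B_{a'}$, with $a\ne a'$. As there are no 2-cycles, we may assume that the tail $u$ of $a$ is not the head of $a'$. The $u$th side of $A$ then has length at least $2^{-s}$, so $B_a$ occupies at most a fraction $1/(4m)$ of $A$. Thus at most one box occupies a larger fraction, and (P1) follows.

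*(P2) In any binary partition, the arcs $a$ for which $B_a$ is a cell form an acyclic set.*

Otherwise take a directed cycle of such arcs, and the lowest node containing all their boxes. Its cut must separate some of these boxes without splitting any. A cut in a coordinate on the cycle splits the box whose head is that coordinate. In any other coordinate, the boxes all have the same side. Both cases are impossible.

*(P3) For any ordering, some binary partition has $B_a$ as one cell for each forward arc, and as two equal cells for each backward arc.*

Cut the coordinates at $1/2$ in the given order, each time continuing in the lower half. This bisects the boxes of the backward arcs once and leaves the others whole. The upper half set aside at $u$ contains pieces for the arcs leaving $u$ and for the backward arcs $(w,u)$. Cuts in these coordinates $w$ separate the latter pieces, and split nothing because there are no 2-cycles. Further cuts in direction $u$ separate the former pieces. Finally, cut each resulting box down to the piece it contains. The pieces have depth at most $D=2m+2s$.

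Fix a small $\theta>0$ and put $R=\lceil m^\theta\rceil$. Let $f_0$ be uniform on $W^R$. Run the supposed algorithm on simulated data with
$$I_0=2DR\,m^R2^{\lceil(\phi+\epsilon)R\rceil},\qquad n=I_0^2.$$
Since $\log n=O(R\log m)$ and $\log\log n\ge\theta\log m$, for large $m$ its output satisfies
$$J(\hat f)\le I_02^{o(R)}\le m^R2^{(\phi+2\epsilon)R}.\tag{6.1}$$

In the Yes case, apply (P3) to each factor in turn. A cell in $W^R$ with $k$ backward factors has mass $m^{-R}2^{-k}$. By Hoeffding's inequality, the cells with $k\le(\phi+\epsilon)R$ carry mass $1-o(1)$. There are at most $m^R2^{(\phi+\epsilon)R}$ of them, each of depth at most $DR$. Keeping only these cells shows that $f_0$ is within $o(1)$ of $\Theta_{I_0}$. By (2.2), $\mathbb E\|\hat f-f_0\|_1=o(1)$.

In the No case, draw $X$ from $f_0$. Let $B_{a_1}\times\dots\times B_{a_R}$ contain $X$, and let $A=A_1\times\dots\times A_R$ be its cell in $\hat f$. Fixing all factors of $X$ but the $i$th induces a binary partition of that factor. By (P2), $\mathbb P(A_i\ne B_{a_i})\ge\phi+4\epsilon$. Hence, with probability at least $\epsilon$, at least $(\phi+3\epsilon)R$ indices have $A_i\ne B_{a_i}$.

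Call $A$ *pure* if $A_i\subseteq B_{a_i}$ for all $i$. A pure cell with this many unequal factors has mass at most $m^{-R}2^{-(\phi+3\epsilon)R}$. By (6.1), such cells on which $\hat f>0$ have total mass at most $2^{-\epsilon R}$. So mass at least $\epsilon-2^{-\epsilon R}$ lies in cells that are impure or on which $\hat f=0$.

On an impure cell, (P1) shows that $f_0$ vanishes on at least a quarter of the volume, and it is constant on the rest. The $L_1$ error on either kind of cell is therefore at least a third of its mass. Thus $\|\hat f-f_0\|_1\ge\epsilon/4$ for large $m$.

The distance $\|\hat f-f_0\|_1$ can be computed by intersecting the cells of $\hat f$ with the $m^R$ product boxes. We can therefore distinguish the two cases in randomized time $\exp((R\log m)^{O(1)})=\exp(m^{O(\theta)})$. The reduction from 3-SAT has polynomial size, so a small enough $\theta$ contradicts the hypothesis. ∎

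### 6.2. The running time and the position of the cuts

A *statistical query algorithm* with parameter $n$ [12] does not see observations. It submits functions $\varphi:\Omega\to[0,1]$. For each it receives an arbitrary number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q=\int\varphi f_0$. Lower bounds in this model are unconditional, but they do not cover all algorithms that use samples.

Part (a) below is the classical parity obstruction [5]. Part (b) concerns recursive partitions with arbitrary cut points, and its construction is modeled on the planted biclique distributions of [12].

**Theorem 6.2.** *There is an absolute $c>0$ such that the following hold for statistical query algorithms with parameter $n$, with risks taken in the worst case over densities and valid answers.*

*(a) Let $n$ be large, $p\ge(\log n)^2$ and $I=\lfloor\sqrt n\rfloor$. With at most $p^{c\log n}$ queries, the $L_1$ risk over $\Theta_I$ is at least $1/4$.*

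*(b) Fix $0<\theta<1/2$ and let $n$ be large. In some dimension $p\le4n^{2\theta}$, consider the densities bounded by $2$ that are histograms on recursive partitions with arbitrary cut points and at most $2n^\theta+1$ cells. With at most $\exp(\theta n^\theta/2)$ queries, the squared Hellinger risk over this class is at least $cn^{-1/2}$.*

For midpoint cuts and the parameters of (b), Theorem 2.1 gives the much smaller risk $O(n^{\theta-1}\log^2n)$ in quasi-polynomial time.

*Proof.* Let $\mathcal S$ be a family of at least four densities that are pairwise at least $2\sigma$ apart in a given metric. Suppose that $\|f-1\|_2\le1$ and $\langle f-1,f'-1\rangle\le1/(4n)$ for distinct members.

Answer each query with $q_0=\int\varphi$ whenever that answer is valid. If it is invalid for $f$, then
$$\|\varphi-q_0\|_2^2\le q_0(1-q_0)\le q(1-q)+|q-q_0|<2n(q-q_0)^2.$$
Suppose it is invalid for $k$ members with the same sign of $q-q_0=\langle\varphi-q_0,f-1\rangle$. The Cauchy–Schwarz inequality gives $k^2/(2n)\le k+k^2/(4n)$, so $k\le4n$. Thus each query excludes at most $8n$ members.

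After $|\mathcal S|/(32n)$ queries, the answers $q_0$ are still valid for three quarters of $\mathcal S$. The resulting output is closer than $\sigma$ to at most one member. Averaging over the algorithm's randomness, some member has error at least $\sigma$ with probability at least $1/2$.

For (a), put $s=\lfloor\frac12\log_2n\rfloor$. For each set $S$ of $s$ coordinates, take
$$f_S(y)=1+\prod_{j\in S}(-1)^{\lfloor2y^j\rfloor}.$$
These densities lie in $\Theta_I$ and are pairwise at $L_1$ distance $1$. The functions $f_S-1$ are orthonormal, and there are $\binom ps\ge p^{s/2}$ of them.

For (b), choose a prime $k\in[n^\theta,2n^\theta]$ and index the coordinates by $\mathbb F_k^2$. Put $\delta=1/(4\sqrt n)$ and $d=\lfloor k/\log(1/\delta)\rfloor$. Let $S$ range over the graphs of polynomials of degree at most $d$ over $\mathbb F_k$. There are $k^{d+1}\ge e^{\theta k}$ such sets, and any two share at most $d$ coordinates. Define
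$$B_S=\{y:y^j<\delta^{1/k}\text{ for all }j\in S\},\qquad f_S=1-\delta+\mathbf 1_{B_S}.$$
Then $\mu(B_S)=\delta$, and $f_S$ is a density with $k+1$ cells and $\|f_S-1\|_2\le1$. For $S\ne S'$,
$$\langle f_S-1,f_{S'}-1\rangle\le\mu(B_S\cap B_{S'})\le\delta^{2-d/k}\le e\delta^2\le1/(4n).$$
For large $n$, the set $B_S\setminus B_{S'}$ has volume at least $\delta/2$, so $\rho^2(f_S,f_{S'})\ge(\sqrt2-1)^2\delta/2$. The general bound now gives (b). ∎
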